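\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{The Limit Law of the Symmetric Perceptron for Arbitrary Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic law of $Z/\E Z$, where $Z$ counts the solutions of the symmetric binary perceptron, for i.i.d.\ entries with any distribution of mean zero and variance one. The result covers all densities up to and including the critical window. Earlier limit laws required Gaussian or Rademacher entries.

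There are three regimes: (i) for a non-lattice distribution with finite fourth moment the limit is lognormal; (ii) for a lattice distribution with finite fourth moment it is a lognormal times an explicit independent arithmetic factor; (iii) if the fourth moment is infinite it is zero. In particular, the planted and unplanted models are contiguous if and only if the fourth moment is finite. In that case $Z/2$ is mixed Poisson in the critical window, which has bounded width.

The arithmetic factor is already present for Rademacher entries. The lognormal limit stated by Abbe, Li and Sly holds in odd dimensions. In even dimensions it must be multiplied by the normalized hyperbolic cosine of an independent Gaussian.
\end{abstract}

\section{Introduction}
The symmetric binary perceptron asks for a vertex of the hypercube that lies in many random slabs. Aubin, Perkins and Zdeborov\'a \cite{APZ} proposed it as a tractable relative of the binary perceptron of statistical physics \cite{KM}. It is also the discrepancy problem for a random matrix.

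Let $\nu$ be a probability measure on $\mathbb R$ with mean $0$ and variance $1$, and let $g\sim\nu$. Let $G$ be an $m\times n$ matrix of independent copies of $g$. For a fixed $\kappa>0$, put
\[
S(G)=\{x\in\{\pm1\}^n:\|Gx\|_\infty\le\kappa\sn\},\qquad Z=|S(G)|.
\]
When rows are added one at a time, the capacity $m^*$ is the last $m$ at which $Z\ge1$. The following is known about these quantities.

\begin{itemize}
\item {\bf Lognormal limit and contiguity.} The capacity was found to first order in \cite{APZ,PX,ALS}. Abbe, Li and Sly \cite[Theorem 2.1]{ALS} state that, for Rademacher entries and any density below capacity, $Z/\E Z$ has a lognormal limit. From this they deduce contiguity with the planted model. Du, Gong, Huang and Li \cite{DGHL} recently found the fluctuations for general even activations, including critical ones. Altschuler, Ascoli and Perkins \cite{AAP} proved a lognormal limit with integer points in place of the hypercube. Both of these works assume Gaussian entries.

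\item {\bf Critical window.} For Gaussian entries, Altschuler \cite{Alt} bounded the fluctuations of $m^*$ by $O(\log n)$. Sah and Sawhney \cite{SS} then showed that they are of constant order and found their law. They observed that the Gaussian and Rademacher lognormal parameters differ, because the row norms are random only in the first case.

\item {\bf Universality.} For general entries, Nakajima and Sun \cite{NS} proved that the free energy is universal to leading order. Gong and Li \cite{GL} proved strong freezing for every $\nu$, by an argument that avoids the fluctuations of $Z$. These fluctuations are more sensitive to $\nu$, since an error of order $1/n$ in a single constraint changes the moments of $Z$ by a constant factor.

\item {\bf Parity.} For integer entries and a margin $\kappa\sn$ of constant order, the parities of the row sums are known to matter. Examples are number partitioning \cite{BCP} and the discrepancy of wide matrices \cite{ANW}. To our knowledge, their effect at fixed $\kappa$ has not been noticed.
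\end{itemize}

{\bf Our contribution.} We find the limit law for every $\nu$. No symmetry, density, Cram\'er condition or tail bound is assumed. The answer depends on the fourth moment of $\nu$ and on whether $\nu$ lives on a lattice. It gives a necessary and sufficient condition for contiguity, and the law of the capacity whenever this condition holds.

Our result also corrects the Rademacher case. Theorem 2.1 of \cite{ALS} is true along odd $n$ and false along even $n$, where the limit is not lognormal. Section \ref{ss:method} confirms the failure by a short independent computation. The contiguity, threshold and freezing theorems of \cite{ALS} remain true, because the corrected limit is still positive with mean one.

\section{Main Results}
\subsection{Main Theorem}
Let $N,N_0,N_1,N_2$ be independent standard normal variables, with density $\phi$. Write
\[
P_\kappa=\bP(|N|\le\kappa),\qquad \alpha_c=-\frac{\log2}{\log P_\kappa},\qquad \cE_k(s)=\exp(sN_k-s^2/2).
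\]
Throughout, $m/n\to\alpha\in(0,\alpha_c]$. We call $\nu$ \emph{lattice} if it is supported on $a+h\Z$ for some $h>0$, and we then take $h$ maximal. Otherwise we set $h=0$. Define
\[
b=\frac{2\sqrt\alpha\,\kappa\phi(\kappa)}{P_\kappa},\quad
\sigma^2=-\frac12\log(1-b^2)+\frac{b^2}4(\E g^4-3),\quad
\gamma=\frac{bh}{2\kappa},\quad \tau^2=\frac{b^2}{2(1-b^2)}.
\]
In the notation of \cite{ALS}, $b=-2\beta$. We have $b<1$ by Lemma \ref{l:special} below.

For $x\in\{\pm1\}^n$, let $p_x$ be the probability that $x$ satisfies one constraint, so that $\E Z=\sum_xp_x^m$. Put
\[
w_x=\frac{p_x^m}{\E Z},\qquad M_x=\sum_ix_i,\qquad \mu_x=\frac{M_x}{n^{3/4}},\qquad
\epsilon_x=\sum_{k\in\Z:\ |aM_x+hk|\le\kappa\sn}(-1)^k\in\{-1,0,1\},
\]
with $\epsilon_x=0$ if $\nu$ is non-lattice. These numbers are deterministic and depend on $x$ only through $M_x$. The limit law is described by
\[
\Lambda_n=\cE_0(\sigma)\sum_xw_x\,\cE_1(\gamma\epsilon_x)\,\cE_2(\tau\mu_x^2).
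\]
We write $X_n\approx Y_n$ if $\E\Psi(X_n)-\E\Psi(Y_n)\to0$ for every bounded Lipschitz $\Psi$.

\begin{thm}\label{t:main}
Let $\nu$ have mean $0$ and variance $1$, let $\kappa>0$, and let $m/n\to\alpha\in(0,\alpha_c]$.
\begin{enumerate}
\item[(a)] If $\E g^4<\infty$ and $\E Z\to\infty$, then $Z/\E Z\approx\Lambda_n$.
\item[(b)] If $\E g^4<\infty$ and $\E Z\to\lambda\in(0,\infty)$, then $Z/2\approx\mathrm{Poisson}(\lambda\Lambda_n/2)$.
\item[(c)] If $\E g^4=\infty$, then $Z/\E Z\to0$ in probability.
\end{enumerate}
\end{thm}

The condition $\E Z\to\infty$ is automatic when $\alpha<\alpha_c$. In the main cases of interest, which include all symmetric distributions, $\Lambda_n$ simplifies.

\begin{thm}\label{t:explicit}
Suppose that $\E g^4<\infty$. The following limits in distribution hold for $\Lambda_n$, and hence for $Z/\E Z$ whenever $\E Z\to\infty$.
\begin{enumerate}
\item[(a)] If $\nu$ is non-lattice, the limit is $\cE_0(\sigma)\sim\mathrm{Lognormal}(-\sigma^2/2,\sigma^2)$.
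\item[(b)] If $\nu$ is lattice with $a=0$, the limit is $\cE_0(\sqrt{\sigma^2+\gamma^2})$.
\item[(c)] If $\nu$ is symmetric and lattice with $a=h/2$, the limit is
\[
\cE_0(\sigma)\ \text{ along odd }n,\qquad\quad \cE_0(\sigma)\,e^{-\gamma^2/2}\cosh(\gamma N_1)\ \text{ along even }n.
\]
The second law is not lognormal.
\end{enumerate}
\end{thm}

Gaussian entries fall under (a), with the variance found in \cite{SS,DGHL}. Rademacher entries fall under (c), with $\gamma=b/\kappa$ and with $\sigma^2$ equal to the variance in \cite{ALS}.

\subsection{Consequences}
\begin{defn}[Planted model]
Let $\bP_x$ be the law of $G$ given $x\in S(G)$, and let $\bP^*=\sum_xw_x\bP_x$. This is the law of $G$ given that an independent uniform vertex is a solution, and $d\bP^*/d\bP=Z/\E Z$.
\end{defn}

\begin{thm}[Contiguity criterion]\label{t:contig}
Suppose that $\E Z\to\infty$. If $\E g^4<\infty$, then $\bP$ and $\bP^*$ are mutually contiguous. If $\E g^4=\infty$, their total variation distance tends to $1$.
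\end{thm}

\begin{thm}[Law of the capacity]\label{t:capacity}
Suppose that $\E g^4<\infty$, and let $m_n$ be the largest $m$ with $\E Z\ge1$. Then $m^*-m_n$ is tight. For each fixed $\ell\in\Z$ and $m=m_n+\ell$,
\[
\bP(m^*<m)=\E\exp\left(-\tfrac12\Lambda_n\,\E Z\right)+o(1).
\]
\end{thm}

\subsection{Small graph conditioning with parities and paths}\label{ss:method}
We first show directly why the lognormal limit fails for Rademacher entries and even $n$. Here $p_x=p$ does not depend on $x$. Let $\omega_j=\prod_iG_{ji}$. The sign $\omega_j\prod_ix_i$ determines $(Gx)_j$ modulo $4$. Since $[-\kappa\sn,\kappa\sn]$ contains an odd number of even integers, one residue is favored. Telescoping an alternating sum of binomial coefficients gives
\[
\bP\big(|(Gx)_j|\le\kappa\sn\ \big|\ \omega_j\big)=p\Big(1+\vartheta\,\omega_j\prod_ix_i\Big),\qquad
|\vartheta|=\frac{2^{1-n}}p\binom{n-1}{\lfloor(n+\kappa\sn)/2\rfloor}.
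\]
We have $m\vartheta^2\to\gamma^2$, so
\[
\frac{\E[Z\mid\omega_1,\dots,\omega_m]}{\E Z}=\frac12\prod_j(1+\vartheta\omega_j)+\frac12\prod_j(1-\vartheta\omega_j)\ \xrightarrow{d}\ e^{-\gamma^2/2}\cosh(\gamma N).
\]
If $Z/\E Z$ converged to $\cE_0(\sigma)$, it would be uniformly integrable, and by Jensen's inequality $\cE_0(\sigma)$ would dominate this limit in the convex order. Comparing second moments would give $\cosh(\gamma^2)\le e^{\sigma^2}$. For $\kappa=1$ the two sides are $1+b^4/2+O(b^6)$ and $1+b^4/4+O(b^6)$, a contradiction for small $\alpha$. The term lost in \cite{ALS} is the factor $1\pm\vartheta^2$ in the probability that two vectors satisfy one constraint (the expansion of $\mathcal P_t$ in Section 4.2 there).

Small graph conditioning \cite{RW,Jan} explains the variance of $Z$ by a list of asymptotically Gaussian statistics. Following \cite{ALR,Ban}, the list in \cite{ALS} consists of weighted cycles, and \cite{SS} adds the row norms. For lattice distributions we add two more families. The first is the row parities. The second is weighted paths, which also occur in spin glasses with a weak external field \cite{DW}. They enter because $p_x$ can vary with $M_x$ by order $n^{-1/2}$, so the weights $w_x$ confine $M_x$ only to the scale $n^{3/4}$.

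For a row $(g_1,\dots,g_n)$, put
\[
q=\frac1{\sn}\sum_i(g_i^2-1),\qquad \omega=\prod_i(-1)^{(g_i-a)/h}\quad\text{(lattice case)},
\]
and let $q_j,\omega_j$ be their values on row $j$ of $G$. Let $\zeta^2=\E g^4-1$. We use the following \emph{types} of bipartite graphs, whose two sides are called rows and columns.
\begin{center}
\begin{tabular}{llcc}
type $\ty$ & graph & $v_\ty$ & $\theta_\ty(\epsilon,\mu)$\\ \hline
$\mathsf C_k$, $k\ge2$ & cycle with $k$ rows and $k$ columns & $2k$ & $(-b)^k$\\
$\mathsf Q$ & one row, marked $q$ & $\zeta^2$ & $-b\zeta^2/2$\\
$\mathsf O$ & one row, marked $\omega$ & $1$ & $\gamma\epsilon$\\
$\mathsf P_k$, $k\ge1$ & path with $k$ rows and $k+1$ columns & $2$ & $(-b)^k\mu^2$
\end{tabular}
\end{center}
The types $\mathsf O$ and $\mathsf P_k$ are used only in the lattice case, and $\mathsf Q$ only if $\zeta\neq0$. A \emph{diagram} $H$ is a finite, possibly empty, disjoint union of such graphs. Define
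\[
U_H=m^{-\mathrm{row}(H)/2}\,n^{-\mathrm{col}(H)/2}\sum\ \prod_{\text{edges}}G_{ji}\prod_{\mathsf Q}q_j\prod_{\mathsf O}\omega_j,
\]
where $\mathrm{row}(H)$ and $\mathrm{col}(H)$ count the two sides. The sum is over injective labelings of the rows of $H$ by $j\in[m]$ and of its columns by $i\in[n]$.

\section{Proof Outline}\label{s:outline}
Except when proving Theorem \ref{t:main}(c), we assume that $\E g^4<\infty$. The constants $c,C>0$ do not depend on $n$, which is taken large. All estimates are uniform in the vectors $x,y$ concerned.

The Berry--Esseen theorem gives $p_x=P_\kappa+O(n^{-1/2})$, so $w_x\le2^{-n}e^{C\sn}$. Call $x$ \emph{good} if $|\mu_x|\le C_0$. By Hoeffding's inequality we can fix $C_0$ so that the good vectors have total weight $1-o(1)$. Let $\langle\cdot\rangle$ denote the average over independent good vectors $x,y$, drawn with probabilities proportional to their weights. The number of good solutions, divided by its mean, is
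\[
W=\big\langle p_x^{-m}\,\one\{x\in S(G)\}\big\rangle,\qquad\text{and}\qquad \E|W-Z/\E Z|\to0.
\]

It is enough to prove our results along a subsequence of any given subsequence. We may therefore assume that the law of $(\epsilon_x,\mu_x)$ under $\langle\cdot\rangle$ converges to that of a bounded pair $(\epsilon,\mu)$. Then $\Lambda_n$ converges in probability to
\[
\Lambda=\cE_0(\sigma)\,\E_{\epsilon,\mu}\big[\cE_1(\gamma\epsilon)\,\cE_2(\tau\mu^2)\big].
\]
Indeed, the good part of $\Lambda_n$ converges pointwise and the rest has mean $o(1)$.

\begin{lem}\label{l:mu}
If $\nu$ is non-lattice, or if $a/h$ is rational, then $\mu=0$.
\end{lem}

Let the $\xi_\ty\sim\mathcal N(0,v_\ty)$ be independent. Since $\sum_{k\ge2}b^{2k}/(2k)+b^2\zeta^2/4=\sigma^2$ and $\sum_{k\ge1}b^{2k}/2=\tau^2$, we can realize $\Lambda$ as
\begin{equation}\label{e:Lambda}
\Lambda=\E_{\epsilon,\mu}\exp\sum_\ty\Big(\frac{\theta_\ty\xi_\ty}{v_\ty}-\frac{\theta_\ty^2}{2v_\ty}\Big).
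\end{equation}
In the non-lattice case this uses Lemma \ref{l:mu}. If $H$ has $k_\ty$ components of type $\ty$, put
\[
\xi_H=\prod_\ty v_\ty^{k_\ty/2}\,\mathrm{He}_{k_\ty}(\xi_\ty/\sqrt{v_\ty}),\qquad \theta_H=\prod_\ty\theta_\ty^{k_\ty},
\]
where $\mathrm{He}_k$ is the monic Hermite polynomial. The next two lemmas describe the statistics $U_H$ without and with planting.

\begin{lem}\label{l:null}
Under $\bP$, any finitely many of the $U_H$ converge jointly in distribution to the corresponding $\xi_H$. Moreover, $\E U_HU_{H'}\to\E\xi_H\xi_{H'}$.
\end{lem}

\begin{lem}\label{l:planted}
For every diagram $H$ and good $x$, we have $\E_xU_H=\theta_H(\epsilon_x,\mu_x)+o(1)$.
\end{lem}

These lemmas identify $\Lambda$ as the limiting projection of $W$ onto the span of the $U_H$. The main estimate says that the projection misses only the contribution of the pairs $y=\pm x$. Write $\rho=n^{-1}\sum_ix_iy_i$ for the overlap.

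\begin{lem}\label{l:second}
If $\E Z\to\lambda\in(0,\infty]$, then $\limsup\E W^2\le\E\Lambda^2+2/\lambda$. If $\lambda<\infty$ and $\delta>0$, then with high probability no two solutions have $\delta<|\rho|<1$.
\end{lem}

This requires the covariance of the events that $x$ and $y$ satisfy one constraint, to precision $o(1/n)$. Without a smoothness assumption on $\nu$, the usual Edgeworth expansion does not reach that precision. We split the indicator of a constraint into a low-frequency part and a remainder, and estimate the covariance of each part separately. For non-lattice $\nu$ we do not estimate the mixed covariance pointwise. We bound its exponential moments over $(x,y)$ by applying Cauchy--Schwarz to tensor powers.

For overlaps of constant order we quote an inequality about Gaussian integrals, which is unaffected by parity. Let $P^{(2)}_\kappa(\rho)$ be the probability that two standard normals with correlation $\rho$ both lie in $[-\kappa,\kappa]$. Let $\mathcal I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$.

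\begin{lem}[{\cite[Lemma 3.4 and Section 4.7]{ALS}; at $\alpha_c$, \cite[Lemma 3.11]{Alt}}]\label{l:special}
For $\kappa>0$ and $0<\alpha\le\alpha_c$, we have $b<1$, and
$\alpha\log\big(P^{(2)}_\kappa(\rho)/P_\kappa^2\big)<\mathcal I(\rho)$ for $0<|\rho|<1$.
\end{lem}

\section{Proofs of Main Results}
Fix one row $(g_1,\dots,g_n)$ and write
\[
K=\kappa\sn,\quad L_x=\sum_ix_ig_i,\quad f_x=\one\{|L_x|\le K\},\quad \eta=2\kappa\phi(\kappa),\quad c_3=\E g^3,\quad c_4=\E g^4-3.
\]
Let $\hat\nu(s)=\E e^{\ii sg}$, $\psi_x(s)=\E e^{\ii sL_x/\sn}$ and $\psi_{xy}(s,t)=\E e^{\ii(sL_x+tL_y)/\sn}$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\subsection{Decomposition of a constraint}\label{ss:decomp}
In the lattice case let $T=\pi/(2h)$, and recall that $|\hat\nu(s)|<1$ for $0<|s|<2\pi/h$. In the non-lattice case $|\hat\nu(s)|<1$ for all $s\ne0$. There we choose $T=T_n\le\log n$ tending to infinity so slowly that $|\hat\nu(s)|\le1-n^{-1/2}$ for $1\le|s|\le2T$. In both cases,
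\begin{equation}\label{e:decay}
|\hat\nu(s/\sn)|^{n/4}\le e^{-cs^2}+e^{-\sn/4}\qquad\text{for }|s|\le2T\sn.
\end{equation}
Let $J=[-T\sn,T\sn]$. If $|\rho|\le1/2$, then $|sx_i+ty_i|$ equals $|s|+|t|$ for at least $n/4$ indices, and equals $\big||s|-|t|\big|$ for at least $n/4$ indices. In particular,
\begin{equation}\label{e:decay2}
|\psi_{xy}(s,t)|\le e^{-c(s^2+t^2)}+e^{-\sn/4}\qquad\text{for }s,t\in J,\ |\rho|\le1/2.
\end{equation}
Let $A(s)=\sin(\kappa s)/(\pi s)$. We now write $f_x=u_x+r_x$ with $u_x,r_x$ real and
\begin{equation}\label{e:u}
u_x=\int_JA_x(s)e^{\ii sL_x/\sn}\,ds,\qquad |A_x|\le C,\qquad A_x(s)=A(s)+O\Big(\frac{1+|s|}{\sn}\Big).
\end{equation}

In the non-lattice case, fix a smooth even function $\chi$ that is supported on $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Take $A_x(s)=A(s)\chi(s/(T\sn))$.

In the lattice case, let $a_k=aM_x+hk$, and let $k_-\le k\le k_+$ be the range in which $|a_k|\le K$. If $L_x=a_{k'}$, then $\omega=(-1)^{k'}$. Hence
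\[
\one\{L_x=a_k\}=\frac h{2\pi\sn}\int_J\big(1+(-1)^k\omega\big)e^{\ii s(L_x-a_k)/\sn}\,ds.
\]
Summing over $k_-\le k\le k_+$ gives the decomposition, with
\[
A_x(s)=\frac h{2\pi\sn}\sum_ke^{-\ii sa_k/\sn},\quad
r_x=\frac\omega{\sn}\int_JB_x(s)e^{\ii sL_x/\sn}ds,\quad
B_x(s)=\frac h{2\pi}\sum_k(-1)^ke^{-\ii sa_k/\sn}.
\]
Here $A_x$ is a Riemann sum for $A(s)=\frac1{2\pi}\int_{-\kappa}^\kappa e^{-\ii sv}dv$, so \eqref{e:u} holds.

\begin{lem}\label{l:r}
Let $|\rho|\le1/2$ in the statements that involve both $x$ and $y$.
\begin{enumerate}
\item[(a)] In the non-lattice case, $|u_x|,|r_x|\le C$, and for every centered $F\in L^2(\nu)$,
\[
\E|r_x|\le\frac C{T\sn},\qquad \E\Big|r_x\sum_iF(g_i)\Big|\le\frac{C\|F\|_2}T,\qquad \E|r_xr_y|\le\frac C{T^2n}.
\]
\item[(b)] In the lattice case, $\E r_x$, $\E r_xg_ig_{i'}$ (for all $i,i'$), $\E u_x\omega$ and $\E u_xr_y$ are negligible, and
\[
\sn\,\E r_x\omega=h\phi(\kappa)\epsilon_x+o(1),\qquad n\,\E r_xr_y=h^2\phi(\kappa)^2\epsilon_x\epsilon_y+O(|\rho|)+o(1).
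\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) This is Esseen's smoothing argument. The variable $u_x$ is the value at $L_x$ of the convolution of $\one_{[-K,K]}$ with $v\mapsto T\check\chi(Tv)$, where $\check\chi$ is a Schwartz function of integral one. So $|r_x|\le C\sum_\pm(1+T|L_x\pm K|)^{-2}$. The function
\[
\Theta(v)=\frac{\sin^2(v/2)}{v^2}+\frac{\cos^2(v/2)}{(v-\pi)^2}\ge\frac1{(|v|+\pi)^2}
\]
is a sum of two Fej\'er kernels, so its Fourier transform is bounded and supported on $[-1,1]$. Thus $|r_x|\le C\sum_\pm\Theta(T(L_x\pm K))$. Fourier inversion and \eqref{e:decay2} give
\[
\E|r_xr_y|\le\frac C{T^2n}\iint_{J^2}|\psi_{xy}|\le\frac C{T^2n}.
\]
Split the coordinates into two halves. In the same way, \eqref{e:decay} shows that the conditional expectation of $|r_x|$ given either half is at most $C/(T\sn)$. This proves the first bound. It also proves the second, because the sum of $F(g_i)$ over each half has $L^1$ norm at most $\sn\|F\|_2$.

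(b) We have
\[
\big|\E\,\omega e^{\ii(sL_x+tL_y)/\sn}\big|=\prod_i\Big|\hat\nu\Big(\frac\pi h+\frac{sx_i+ty_i}{\sn}\Big)\Big|.
\]
For $s,t\in J$, at least $n/4$ of the arguments lie in $[\pi/(2h),3\pi/(2h)]$, and all of them do if $t=0$. On this interval $|\hat\nu|\le1-c$. Inserting $g_ig_{i'}$ changes at most two factors, which stay bounded. Hence the four listed quantities are exponentially small.

The sum defining $B_x$ telescopes to
\[
B_x(s)=\frac h{4\pi}\cdot\frac{(-1)^{k_-}e^{-\ii s(a_{k_-}-h/2)/\sn}+(-1)^{k_+}e^{-\ii s(a_{k_+}+h/2)/\sn}}{\cos(sh/(2\sn))},
\]
which is bounded on $J$. Since $a_{k_\pm}=\pm K+O(1)$ and $2\epsilon_x=(-1)^{k_-}+(-1)^{k_+}$, we get
\[
\int_JB_x(s)e^{-s^2/2}ds=h\phi(\kappa)\epsilon_x+o(1).
\]
Now $\sn\,\E r_x\omega=\int_JB_x\psi_x$ and $n\,\E r_xr_y=\iint_{J^2}B_x(s)B_y(t)\psi_{xy}(s,t)\,ds\,dt$. On bounded sets, $\psi_x=e^{-s^2/2}+o(1)$ and $\psi_{xy}=e^{-(s^2+t^2)/2-\rho st}+o(1)$. The tails are controlled by \eqref{e:decay} and \eqref{e:decay2}. Removing $\rho st$ from the exponent costs $O(|\rho|)$.
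\end{proof}

\begin{lem}\label{l:u}
Let $x,y$ be good, with $|\rho|\le1/2$, and let $i\ne i'$. There is $\eta_x=\eta+o(1)$, not depending on $i,i'$, such that
\begin{align}
\Cov(u_x,u_y)&=\eta^2\Big(\frac{\rho^2}2+\frac{c_4}{4n}\Big)+O(|\rho|^3)+o\Big(\rho^2+\frac1n\Big),\label{e:uu}\\
\E u_xg_ig_{i'}&=-\eta_x\,x_ix_{i'}/n+O(n^{-2}),\label{e:ugg}\\
\sn\,\E u_xq&=-\eta\zeta^2/2+o(1).\label{e:uq}
\end{align}
\end{lem}

\begin{proof}
By \eqref{e:decay} and \eqref{e:decay2}, restricting the integrals below to $|s|,|t|\le\log n$ causes a negligible error. In that range we use
\[
\log\hat\nu(v)=-v^2/2-\ii c_3v^3/6+c_4v^4/24+o(v^4).
\]
Since $M_x=O(n^{3/4})$, this gives
\begin{equation}\label{e:psi}
\psi_x(s)=e^{-s^2/2}\big(1+O(n^{-3/4}(1+s^4))\big).
\end{equation}
Put $I_k(x)=\int_JA_x(s)s^k\psi_x(s)\,ds$. The function $A$ is even and $\int A(s)s^2e^{-s^2/2}ds=\eta$. So \eqref{e:u} and \eqref{e:psi} give
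\begin{equation}\label{e:I}
I_1(x),\ I_3(x)=O(n^{-1/2}),\qquad \eta_x:=I_2(x)=\eta+O(n^{-1/2}).
\end{equation}

Write $\psi_{xy}(s,t)=\psi_x(s)\psi_y(t)e^D$. The expansion of $\log\hat\nu$ yields
\[
D=-\rho st-\frac{\ii c_3}{2n^{3/2}}(M_xst^2+M_ys^2t)+\frac{c_4}{4n}s^2t^2+\frac{O(|\rho|)+o(1)}n(s^4+t^4).
\]
In particular $|D|\le(s^2+t^2)/4+1$, and therefore
\[
e^D-1=D+\tfrac12\rho^2s^2t^2+O\Big(\big(|\rho|^3+|\rho|n^{-3/4}+n^{-3/2}\big)(1+s^2+t^2)^6e^{(s^2+t^2)/4}\Big).
\]
Integrating against $A_x(s)A_y(t)\psi_x(s)\psi_y(t)$, we obtain
\begin{align*}
\Cov(u_x,u_y)={}&-\rho I_1(x)I_1(y)-\frac{\ii c_3}{2n^{3/2}}\big(M_xI_1(x)I_2(y)+M_yI_2(x)I_1(y)\big)\\
&+\Big(\frac{\rho^2}2+\frac{c_4}{4n}\Big)I_2(x)I_2(y)+O\big(|\rho|^3+|\rho|n^{-3/4}\big)+o(1/n).
\end{align*}
By \eqref{e:I}, the first two terms are $O(|\rho|/n+n^{-5/4})$. As $|\rho|n^{-3/4}\le n^{-1/4}(\rho^2+1/n)$, this proves \eqref{e:uu}.

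For the other two claims we use
\[
\frac{\E ge^{\ii vg}}{\hat\nu(v)}=\ii v-\frac{c_3v^2}2+O(|v|^3),\qquad
\frac{\E(g^2-1)e^{\ii vg}}{\hat\nu(v)}=\ii c_3v-\frac{\zeta^2v^2}2+o(v^2).
\]
These give
\[
\E u_xg_ig_{i'}=-\frac{x_ix_{i'}}nI_2(x)-\frac{\ii c_3(x_i+x_{i'})}{2n^{3/2}}I_3(x)+O(n^{-2}),\qquad
\sn\,\E u_xq=\frac{\ii c_3M_x}{\sn}I_1(x)-\frac{\zeta^2}2I_2(x)+o(1).
\]
Now apply \eqref{e:I}.
\end{proof}

\subsection{Proof of Lemma \ref{l:mu}}
We claim that for each good $x$ there is an $x'$ with $|M_{x'}|\le C$ and $p_x-p_{x'}=o(n^{-1/2})$.

In the non-lattice case $A_x$ does not depend on $x$. In the lattice case it depends only on the coset $aM_x+h\Z$, which is periodic in $M_x$ when $a/h$ is rational. In either case there is an $x'$ with $|M_{x'}|\le C$ and $A_{x'}=A_x$. Then $\E u_x-\E u_{x'}=O(n^{-3/4})$ by \eqref{e:psi}, while $\E r_x$ and $\E r_{x'}$ are $o(n^{-1/2})$ by Lemma \ref{l:r}. This proves the claim.

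At least $c2^n/\sn$ vectors have the same weight as $x'$. Hence $w_x\le e^{o(\sn)}w_{x'}\le2^{-n}e^{o(\sn)}$. For fixed $\delta>0$, the fraction of vectors with $|\mu_x|>\delta$ is at most $2e^{-\delta^2\sn/2}$. So the good ones among them have total weight $o(1)$. \qed

\subsection{Proof of Lemma \ref{l:null}}
Expand each $q_j$ as a sum over $i$. A component of type $\mathsf Q$ then becomes a single edge with weight $G_{ji}^2-1$, whose column label is unrestricted. More generally, let each edge $e$ carry a weight $F_e(G_{ji})$, with $F_e\in L^2(\nu)$ centered. In any labeling of one diagram, distinct edges use distinct entries of $G$.

Expand $\E U_{H_1}\cdots U_{H_\ell}$ as a sum over labelings. If the diagrams have $V$ vertices in total, the normalization has order $n^{-V/2}$. A term in which some $\omega_j$ occurs to an odd power is exponentially small, since all but $O(1)$ entries of row $j$ contribute the factor $\E(-1)^{(g-a)/h}\in(-1,1)$. In every other term the parities cancel, and the term vanishes unless each entry that is used is used by two or more edges. So in the remaining terms every label occurs on at least two vertices. There are $O(n^{V/2})$ such terms.

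For $\ell=2$ this count and Cauchy--Schwarz give $\|U_H\|_2\le C_H\prod_e\|F_e\|_2$. Since $U_H$ is multilinear in the $F_e$, we may replace $g$ and $g^2-1$ by bounded centered approximations, at an $L^2$ cost that is arbitrarily small uniformly in $n$. It thus suffices to treat bounded weights. For these, $v_\ty$ is replaced by $\prod_{e}\E F_e^2$ times the number of side-preserving automorphisms of $\ty$. That number is $2k$ for $\mathsf C_k$, $2$ for $\mathsf P_k$, and $1$ for $\mathsf Q$ and $\mathsf O$.

With bounded weights and any $\ell$, the labelings that use fewer than $V/2$ labels contribute $o(1)$. In the others every label occurs exactly twice, which defines a perfect matching of the vertices. Each edge shares its entry with an edge of another diagram, so the matching sends edges to edges. It also sends $\mathsf O$ vertices to $\mathsf O$ vertices. Therefore it maps each component isomorphically onto a component of the same type in another diagram. For each such matching, the number of labelings cancels the normalization up to a factor $1+o(1)$. Hence
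\[
\E U_{H_1}\cdots U_{H_\ell}\to\sum\prod_{\text{pairs}}v_\ty,
\]
where the sum is over pairings of the components in which each pair has a common type $\ty$ and comes from two different diagrams. By the diagram formula for Hermite polynomials, the limit equals $\E\xi_{H_1}\cdots\xi_{H_\ell}$.

The method of moments now shows that the $U_\ty$ converge jointly to the $\xi_\ty$. Write $\xi_H=\Pi_H((\xi_\ty)_\ty)$, with $\Pi_H$ a polynomial. Convergence of all mixed moments gives $\E\big(U_H-\Pi_H((U_\ty)_\ty)\big)^2\to0$. The lemma follows. \qed

\subsection{Proof of Lemma \ref{l:planted}}
Under $\bP_x$ the rows are independent, with density $f_x/p_x$. Recall that $b=\sqrt\alpha\,\eta/P_\kappa$ and $\gamma=\sqrt\alpha\,h\phi(\kappa)/P_\kappa$. Lemmas \ref{l:r} and \ref{l:u} give
\begin{equation}\label{e:marks}
\sqrt m\,\E_xq=-b\zeta^2/2+o(1),\qquad \sqrt m\,\E_x\omega=\gamma\epsilon_x+o(1).
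\end{equation}
For $i\ne i'$ they also give
\[
\Gamma_{ii'}:=\sqrt{mn}\,\E_xg_ig_{i'}=-b_xx_ix_{i'}+e_{ii'},\qquad b_x=b+o(1),
\]
where $e_{ii'}=O(1/n)$ in the lattice case and $e_{ii'}=o(1)$ in the non-lattice case. For the last claim we need $\E r_xg_ig_{i'}=o(1/n)$. The products $g_ig_{i'}$ with $i<i'$ are orthonormal. Since $x$ is good, each value of $\E r_xg_ig_{i'}$ is shared by at least $cn^2$ pairs, by symmetry. Bessel's inequality then bounds it by $C\|r_x\|_2/n=o(1/n)$.

Suppose that $H$ contains $\ell$ paths, and that its cycles and paths have $k$ rows in total. Then $H$ has $2\ell$ columns of degree one, which we call endpoints, and $k-\ell$ columns of degree two. Summing over the row labels gives
\[
\E_xU_H=(1+o(1))(\sqrt m\,\E_xq)^{k_{\mathsf Q}}(\sqrt m\,\E_x\omega)^{k_{\mathsf O}}\,\Sigma,\qquad \Sigma=n^{-k-\ell/2}\sum\prod\Gamma_{ii'}.
\]
The sum is over injective column labelings, and each of the $k$ rows contributes $\Gamma$ at its two neighbors. By \eqref{e:marks}, it remains to show that $\Sigma=(-b)^k\mu_x^{2\ell}+o(1)$.

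For fixed $d$, summing over distinct indices outside any set of bounded size gives
\begin{equation}\label{e:newton}
\sum x_{i_1}\cdots x_{i_d}=M_x^d+o(n^{3d/4}).
\end{equation}
This follows from Newton's identities: the first power sum is $M_x+O(1)=O(n^{3/4})$, and for $j\ge2$ the $j$th is $O(n)=o(n^{3j/4})$.

Expand $\prod\Gamma_{ii'}$. The term with no factor $e_{ii'}$ is $(-b_x)^k$ times the product of $x_i$ over the endpoints. By \eqref{e:newton} it contributes $(-b)^k\mu_x^{2\ell}+o(1)$ to $\Sigma$. In the non-lattice case $\ell=0$, so the other terms contribute $o(1)$. In the lattice case, consider a term with $j\ge1$ factors $e_{ii'}$. These involve at most $2j$ endpoints. Apply \eqref{e:newton} to the remaining endpoints and bound all other sums trivially. Each endpoint summed trivially loses a factor $n^{1/4}$, so the contribution is $O(n^{-j}n^{2j/4})=o(1)$. \qed

\subsection{Proof of Lemma \ref{l:second}}
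We have $\E W^2=\big\langle(\E f_xf_y/(p_xp_y))^m\big\rangle$. Put $z=\sn\,\rho$.

\medskip\noindent{\bf The law of the overlap.}
Given $M_x$ and $M_y$, the vectors $x,y$ are independent and uniform on their slices. Moreover $n\rho=2\sum_{i:x_i=1}y_i-M_y$, which involves a sample without replacement, and $z$ has mean $\mu_x\mu_y$. By the central limit theorem for the hypergeometric law,
\begin{equation}\label{e:overlap}
(\epsilon_x,\mu_x,\epsilon_y,\mu_y,z)\xrightarrow{d}(\epsilon,\mu,\epsilon',\mu',\mu\mu'+N),
\end{equation}
where $(\epsilon,\mu)$, its copy $(\epsilon',\mu')$ and $N$ are independent.

Serfling's inequality \cite{Ser} says that a sum of $k$ draws without replacement from $n$ signs exceeds its mean by $v$ with probability at most $\exp(-v^2n/(2k(n-k+1)))$. So $|z-\mu_x\mu_y|\ge v$ has probability at most $2\exp(-v^2n^2/(2(n+1)^2))$. Consequently
\begin{equation}\label{e:subg}
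\limsup_n\,\langle e^{sz^2}\rangle<\infty\qquad\text{for every }s<1/2.
\end{equation}

\medskip\noindent{\bf The mixed covariance.}
Let $X_{xy}=n\Cov(u_x,r_y)$. We claim that
\begin{equation}\label{e:mixed}
\langle\cosh(RX_{xy})\rangle\to1\qquad\text{for every fixed }R.
\end{equation}
In the lattice case this is immediate from Lemma \ref{l:r}(b). In the non-lattice case, regard $\bar u_x=u_x-\E u_x$ and $\bar r_x=r_x-\E r_x$ as vectors in $L^2(\nu^{\otimes n})$. Since $x$ and $y$ are independent, $\langle\Cov(u_x,r_y)^k\rangle$ is the inner product of the tensors $\langle\bar u_x^{\otimes k}\rangle$ and $\langle\bar r_y^{\otimes k}\rangle$. Their squared norms are $\langle\Cov(u_x,u_y)^k\rangle$ and $\langle\Cov(r_x,r_y)^k\rangle$. Therefore
\[
2\langle\Cov(u_x,r_y)^k\rangle\le T^{-k}\langle\Cov(u_x,u_y)^k\rangle+T^k\langle\Cov(r_x,r_y)^k\rangle.
\]
Multiplying by $(Rn)^k/k!$ and summing over even $k$ gives
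\[
2\langle\cosh(RX_{xy})\rangle\le\big\langle\cosh\big(RnT^{-1}\Cov(u_x,u_y)\big)\big\rangle+\big\langle\cosh\big(RnT\Cov(r_x,r_y)\big)\big\rangle.
\]
We have $n|\Cov(u_x,u_y)|\le C(1+z^2)$ for all good $x,y$. For $|\rho|\le1/2$ this is \eqref{e:uu}, and otherwise it holds because $u_x$ is bounded. By Lemma \ref{l:r}(a), $nT|\Cov(r_x,r_y)|$ is at most $C/T$ if $|\rho|\le1/2$, and at most $C\sn\le4Cz^2/\sn$ otherwise. As $T\to\infty$, both arguments on the right are $o(1)(1+z^2)$ uniformly. By \eqref{e:subg} both averages tend to $1$, which proves \eqref{e:mixed}.

\medskip\noindent{\bf Small overlaps.}
We have $(\E f_xf_y/(p_xp_y))^m\le e^{Y}$, where $Y=m\Cov(f_x,f_y)/(p_xp_y)$. For $|\rho|\le1/2$, Lemma \ref{l:r} and \eqref{e:uu} give
\[
Y=\frac{b^2z^2}2+\frac{b^2c_4}4+\gamma^2\epsilon_x\epsilon_y+\big(O(|\rho|)+o(1)\big)(1+z^2)+O(|X_{xy}|+|X_{yx}|).
\]
By \eqref{e:overlap} and \eqref{e:mixed}, the error terms tend to zero in probability. Recall that $b<1$. So for small fixed $\delta$, H\"older's inequality with \eqref{e:subg} and \eqref{e:mixed} shows that $e^Y\one\{|\rho|\le\delta\}$ is bounded in $L^{1+c}$. Using
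\[
\E e^{b^2(s+N)^2/2}=(1-b^2)^{-1/2}e^{\tau^2s^2},
\]
we conclude that
\begin{equation}\label{e:central}
\big\langle e^Y\one\{|\rho|\le\delta\}\big\rangle\to e^{\sigma^2}\,\E\exp\big(\gamma^2\epsilon\epsilon'+\tau^2\mu^2\mu'^2\big)=\E\Lambda^2.
\end{equation}

\medskip\noindent{\bf Overlaps near $\pm1$.}
From here on $x,y$ need not be good. If they differ in $k$ places, where $1\le k\le n\min(1/3,\kappa^2/4)$, we claim that
\begin{equation}\label{e:freeze}
\E f_x(1-f_y)\ge c\sqrt{k/n}.
\end{equation}
Bounds of this form underlie the freezing theorems of \cite{ALS,GL}.

Let $v_0=h$ in the lattice case and $v_0=1$ otherwise. The local limit theorems of Gnedenko and Stone \cite{GK,Sto} state that, as $j\to\infty$,
\[
\sqrt j\,\bP(g_1+\dots+g_j\in I)=v_0\,\phi(v/\sqrt j)+o(1),
\]
uniformly over half-open intervals $I$ of length $v_0$ with endpoint $v$. Write $L_x=V+V'$ and $L_y=V-V'$, where $V'$ is the sum over the $k$ places of disagreement. At least $n/3$ terms of $V$ have a common coefficient, and the other terms sum to at most $2\sn$ in modulus with probability at least $3/4$. So $\bP(V\in I)\ge c|I|/\sn$ for every half-open interval $I\subset[-2K,2K]$ with $|I|\ge v_0$.

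Given $V'$ with $|V'|\le K$, the event $|V+V'|\le K<|V-V'|$ says that $V$ lies in a half-open subinterval of $[-2K,2K]$ of length $2|V'|$. Hence
\[
\E f_x(1-f_y)\ge\frac c{\sn}\,\E\big[|V'|;\ v_0/2\le|V'|\le K\big].
\]
For large $k$, the expectation is at least $c\sqrt k$, because $\bP(\sqrt k\le|V'|\le2\sqrt k)\ge c$. For bounded $k$ there are finitely many possible laws of $V'$, and each has $\bP(|V'|\ge v_0/2)>0$. Indeed, $V'$ has variance at least one, and in the lattice case it takes two values at distance at least $h$. This proves \eqref{e:freeze}.

It follows that $\bP(x,y\in S(G))\le p_x^me^{-c\sqrt{kn}}$. For small $\delta'>0$ and $k\le\delta'n$, we have $\binom nk\le(en/k)^k\le e^{c\sqrt{kn}/2}$. Since $S(G)=-S(G)$, the expected number of pairs of solutions with $1-2\delta'\le|\rho|<1$ is at most
\begin{equation}\label{e:near}
2\,\E Z\sum_{k\ge1}e^{-c\sqrt{kn}/2}=o(\E Z).
\end{equation}

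\medskip\noindent{\bf Intermediate overlaps.}
On $\delta\le|\rho|\le1-2\delta'$, the bivariate central limit theorem gives $\E f_xf_y=P^{(2)}_\kappa(\rho)+o(1)$ uniformly. At most $4^ne^{-n\mathcal I(\rho)}$ pairs have overlap $\rho$, and $\E Z=2^nP_\kappa^me^{o(n)}$. By Lemma \ref{l:special} and compactness, the expected number of pairs of solutions in this range is at most
\begin{equation}\label{e:middle}
e^{-cn}(\E Z)^2.
\end{equation}

When $\lambda<\infty$, \eqref{e:near} and \eqref{e:middle} are $o(1)$, which proves the second claim of the lemma. The expected number of pairs of solutions with $y=\pm x$ is $2\E Z$. So all pairs with $|\rho|>\delta$ together contribute at most $2/\lambda+o(1)$ to $\E W^2$. With \eqref{e:central}, this proves the first claim. \qed

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}[Proof of (a)]
Let $\E Z\to\lambda\in(0,\infty]$. For fixed $(\epsilon,\mu)$, the exponential in \eqref{e:Lambda} is the density that shifts the mean of each $\xi_\ty$ to $\theta_\ty$. Under this shift $\xi_H$ has mean $\theta_H$. So Lemma \ref{l:planted} gives
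\[
\E WU_H=\langle\E_xU_H\rangle\to\E_{\epsilon,\mu}\theta_H=\E\Lambda\xi_H.
\]
The $\xi_H$ form an orthogonal basis of the square-integrable functions of $(\xi_\ty)_\ty$. Given $\delta>0$, choose a finite sum $\xi=\sum c_H\xi_H$ with $\|\Lambda-\xi\|_2\le\delta$, and put $U=\sum c_HU_H$. By Lemmas \ref{l:null} and \ref{l:second},
\[
\limsup\E(W-U)^2\le\E\Lambda^2+\frac2\lambda-2\E\Lambda\xi+\E\xi^2\le\delta^2+\frac2\lambda.
\]
Also $U\to\xi$ in distribution. Letting $\delta\to0$, we find that for every bounded $1$-Lipschitz $\Psi$,
\begin{equation}\label{e:final}
\limsup\big|\E\Psi(Z/\E Z)-\E\Psi(\Lambda)\big|\le\sqrt{2/\lambda}.
\end{equation}
The case $\lambda=\infty$ is (a).
\end{proof}

\begin{proof}[Proof of (b)]
We use the thinning argument of Sah and Sawhney \cite{SS}. Fix $\ell\ge1$, and let $Z'$ count the solutions of the first $m-\ell$ constraints. Since $p_x\to P_\kappa$ uniformly, $\E Z'\to\lambda P_\kappa^{-\ell}$. For the same reason, removing $\ell$ rows multiplies each $w_x$ by $1+o(1)$, and so leaves $\Lambda$ unchanged.

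The variable $Z'$ is tight. By Lemma \ref{l:second}, with high probability the solutions it counts form $Z'/2$ antipodal pairs, with overlap $o(1)$ between distinct pairs. For boundedly many vectors with overlaps $o(1)$, the sums $L_x/\sn$ converge to independent standard normals. Hence, up to an error $o(1)$ in total variation, the pairs survive the last $\ell$ constraints independently with probability $P_\kappa^\ell$. For $t\in[0,1)$ this gives
\[
\E t^{Z/2}=\E e^{-s_\ell Z'/\E Z'}+o(1),\qquad s_\ell=-\frac\lambda2P_\kappa^{-\ell}\log\big(1-(1-t)P_\kappa^\ell\big).
\]
Applying \eqref{e:final} to $Z'$, we get
\[
\limsup\big|\E t^{Z/2}-\E e^{-s_\ell\Lambda}\big|\le s_\ell\sqrt{2P_\kappa^\ell/\lambda}.
\]
As $\ell\to\infty$ we have $s_\ell\to(1-t)\lambda/2$. Thus $\E t^{Z/2}\to\E e^{-(1-t)\lambda\Lambda/2}$, which is the generating function of $\mathrm{Poisson}(\lambda\Lambda/2)$.
\end{proof}

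\begin{proof}[Proof of (c)]
Now $\E g^4=\infty$. Lindeberg's theorem still gives $p_x\to P_\kappa$ uniformly. The functional $F\mapsto\E g^2F(g)$ on bounded functions is unbounded in the norm of $L^2(\nu)$. Subtracting a combination of $1$ and $\mathrm{sign}(g)$, with coefficients $O(\|F\|_2)$, makes $F$ orthogonal to $1$ and $g$. So there are bounded functions $F$ with
\[
\E F(g)=\E gF(g)=0,\qquad \E F(g)^2=1,\qquad R:=\E g^2F(g)\ \text{ arbitrarily large}.
\]

Fix $T>0$ so small that $|\hat\nu(s)|\le e^{-s^2/4}$ for $|s|\le2T$. Whether or not $\nu$ is lattice, decompose $f_x=u_x+r_x$ with the smooth cutoff $\chi$ at this $T$. The proof of Lemma \ref{l:r}(a) needed only \eqref{e:decay}, which holds here. So $|\E r_x\sum_iF(g_i)|\le C$, with $C$ independent of $F$. Next, $\E F(g)e^{\ii vg}$ equals $-Rv^2/2+o(v^2)$ as $v\to0$, and is at most $\|F\|_\infty v^2$ in modulus. By dominated convergence, uniformly over all $x$,
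\[
\E u_x\sum_iF(g_i)=\int_JA_x(s)\sum_i\E\big[F(g)e^{\ii sx_ig/\sn}\big]\prod_{i'\ne i}\hat\nu\Big(\frac{sx_{i'}}{\sn}\Big)\,ds\ \to\ -\frac{R\eta}2.
\]

Let $Y=(mn)^{-1/2}\sum_{j,i}F(G_{ji})$. Under $\bP$ it has mean $0$ and variance $1$. Under every $\bP_x$ it has mean at most $-bR/2+C$ and variance at most $1/p_x\le C$, once $n$ is large. For large $R$, Chebyshev's inequality gives
\[
\bP(Y\le-bR/4)+\bP^*(Y>-bR/4)\le C/R^2.
\]
As $R$ is arbitrarily large, the total variation distance between $\bP$ and $\bP^*$ tends to $1$. Equivalently, $\E\min(1,Z/\E Z)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:explicit}}
In all three cases $\mu=0$ by Lemma \ref{l:mu}. In (a) we have $\gamma=0$. In (b), $\epsilon_x=(-1)^{\lfloor K/h\rfloor}$ for every $x$, so every subsequential limit is $\cE_0(\sigma)\cE_1(\pm\gamma)$.

In (c) the weights $w_x$ are uniform, by symmetry. If $n$ is odd, the points $h(M_x/2+k)$ in $[-K,K]$ come in opposite pairs, so their number is even and $\epsilon_x=0$. If $n$ is even, then $\epsilon_x=(-1)^{M_x/2+\lfloor K/h\rfloor}$ is a uniform sign, and
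\[
\Lambda=\cE_0(\sigma)\,\frac{\cE_1(\gamma)+\cE_1(-\gamma)}2=\cE_0(\sigma)\,e^{-\gamma^2/2}\cosh(\gamma N_1).
\]
The variable $\log\cosh(\gamma N_1)$ is nonnegative and nonconstant, so it is not normal. By Cram\'er's decomposition theorem, neither is $\log\Lambda$. \qed

\subsection{Proof of Theorem \ref{t:contig} and Theorem \ref{t:capacity}}
If $\E g^4<\infty$ and $\E Z\to\infty$, every subsequential limit $\Lambda$ of $d\bP^*/d\bP$ is positive and has mean one. Le Cam's first lemma gives mutual contiguity. The case $\E g^4=\infty$ was settled in the proof of Theorem \ref{t:main}(c). This proves Theorem \ref{t:contig}.

For Theorem \ref{t:capacity}, note that each new row multiplies $\E Z$ by $P_\kappa+o(1)$. So $m_n/n\to\alpha_c$, and at $m=m_n+\ell$ every limit point $\lambda$ of $\E Z$ lies in $[P_\kappa^\ell,P_\kappa^{\ell-1}]$. Since $\bP(m^*<m)=\bP(Z=0)$, the formula follows from Theorem \ref{t:main}(b) along subsequences.

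It remains to prove tightness. Markov's inequality gives $\bP(m^*\ge m_n+\ell)\le P_\kappa^{\ell-1}+o(1)$. Jensen's inequality gives $\E\Lambda^{-1}\le\exp(\sigma^2+\gamma^2+\tau^2C_0^4)$, where $C_0$ does not depend on $\ell$. Hence $\E e^{-\lambda\Lambda/2}\le C/\lambda$, and $\bP(m^*<m_n+\ell)\le CP_\kappa^{-\ell}+o(1)$. Let $\ell\to\infty$ in the first bound and $\ell\to-\infty$ in the second. \qed

\end{document}
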